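# Change of measure through finitely many moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed-form change-of-measure inequality bounds a posterior average using a divergence and a few moments under the prior. We ask how close such an inequality can come to the exact bound, optimised over both position and temperature, when it may use any $k$ moments of a bounded function. For the Kullback–Leibler divergence, the smallest worst-case loss is of order exactly $k^{-4}$, whereas a grid of $k$ temperatures loses at least order $k^{-2}$. We also determine the exponent for power divergences, for generators of linear growth, and for regular generators growing as $x\log^\beta x$. Over all $f$-divergences, the largest exponent is $(5+\sqrt{17})/2\approx4.56$. It is attained at $\beta=(1+\sqrt{17})/4$, by a penalisation slightly stronger than Kullback–Leibler.

## 1 Introduction

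PAC-Bayes bounds (see Alquier, 2024, for a survey) control a generalisation gap $D$ on average under a data-dependent posterior $\pi$. They do so by a change of measure, which replaces $\pi$ with a prior $\pi_{\mathrm p}$. The usual inequalities share two features:

- the posterior enters through an $f$-divergence $\mathcal D_f(\pi,\pi_{\mathrm p})$;
- the gap enters through a few moments $\pi_{\mathrm p}[\varphi(D)]$.

The moment is exponential for the Kullback–Leibler (KL) divergence (Csiszár, 1975; Donsker and Varadhan, 1975) and a power for power divergences (Bégin et al., 2016; Alquier and Guedj, 2018). Further inequalities are given by Ohnishi and Honorio (2021), Kuzborskij et al. (2024) and Liu et al. (2026).

Picard-Weibel and Guedj (2022) derive such inequalities from the Legendre transform of $f$. Their bound has two free parameters, a position $c$ and a temperature $\lambda$, which can seldom both be optimised in closed form. They single out KL as a "sweet spot", in part because its position can be eliminated. Even for KL, however, every temperature calls for a different moment. This suggests a quantitative question: *how many moments are needed to reproduce the fully optimised bound to a given accuracy, and is KL the divergence that needs the fewest?*

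The optimised bound itself is well studied. It is the entropic value-at-risk in the KL case (Ahmadi-Javid, 2012), and a distributionally robust expectation in general (Shapiro, 2017; Duchi and Namkoong, 2021). Pandit and Meyn (2006) and Light (2020) derive Chernoff-type bounds from a prescribed list of moments. Frongillo and Kash (2021) study how many statistics determine a functional exactly, and Megow et al. (2026) compare power moments with general linear measurements in a search problem.

The closest result we know is due to Gopalan et al. (2024). They show that $k$ functions approximate all convex Lipschitz functions on $[0,1]$ uniformly to within $k^{-3/2}$, and no better, up to logarithms. This does not settle our question. Our integrands are not uniformly Lipschitz as $\lambda\to0$, and our moments may be combined nonlinearly.

In this paper, we answer both parts of the question. With the best $k$ moments, the loss is of order $k^{-4}$ for KL (Theorem 1). The exponent is $1$ for weak penalisations such as total variation, and $1+1/(2q)$ for the power divergence with conjugate index $q$. For regular generators growing as $x\log^\beta x$, it is

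$$
\gamma(\beta)=\begin{cases}2+2\beta,&0<\beta\le\beta_*,\\ \beta/(\beta-1),&\beta\ge\beta_*,\end{cases}
\qquad \beta_*=\frac{1+\sqrt{17}}4
$$

(Theorem 2). The first branch comes from the temperature and the second from the position. Finally, no $f$-divergence, regular or not, has an exponent larger than $\gamma_*:=\gamma(\beta_*)=(5+\sqrt{17})/2$ (Theorem 3). KL is thus far ahead of the other standard divergences, but it is not the optimum.

## 2 Notation

We use the following conventions:

- $\mu[g]$ is the integral of $g$ against $\mu$, and $t$ is the identity function on $[0,1]$;
- $\delta_b$ is the Dirac mass at $b$;
- $x_+=\max(x,0)$, and $\sigma_\pm$ are the positive and negative parts of a signed measure $\sigma$;
- $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

A *generator* is a continuous convex function $f:[0,\infty)\to[0,\infty)$ with $f(1)=0$. Non-negativity is no restriction, since adding a multiple of $x-1$ does not change the divergence. As in Picard-Weibel and Guedj (2022), we set

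$$
\mathcal D_f(\pi,\mu)=\mu\Big[f\Big(\frac{\mathrm d\pi}{\mathrm d\mu}\Big)\Big]\ \text{ if }\pi\ll\mu,\qquad \mathcal D_f(\pi,\mu)=+\infty\ \text{ otherwise},
$$

and $f^*(u)=\sup_{x\ge0}\{xu-f(x)\}$. Then $f^*(0)=0$ and $f^*(u)\ge\max(u,-f(0))$.

The ratio $f(x)/x$ is non-decreasing on $[1,\infty)$, with limit $f'(\infty)$. We call $f$ *weak* if this limit is finite and *superlinear* otherwise. The KL generator is $x\log x-x+1$, with transform $e^u-1$.

## 3 From Legendre transforms to moment inequalities

We consider bounded gaps, rescaled to take values in $[0,1]$. Fix a generator $f$ and a radius $r>0$. If $D$ has law $\mu$ under the prior, the largest value of $\pi[D]$ subject to $\mathcal D_f(\pi,\pi_{\mathrm p})\le r$ is

$$
B(\mu)=B_{f,r}(\mu):=\sup\{\pi[t]:\mathcal D_f(\pi,\mu)\le r\}.
$$

Indeed, conditioning the density of $\pi$ on $D$ preserves $\pi[D]$ and cannot increase the divergence.

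For superlinear $f$, strong duality (Shapiro, 2017, Section 3.2; Duchi and Namkoong, 2021) identifies $B$ with the optimised Legendre bound:

$$
B(\mu)=\inf_{c\in\mathbb R,\ \lambda>0}O_\mu(c,\lambda),\qquad
O_\mu(c,\lambda):=c+\lambda\,\mu\Big[f^*\Big(\frac{t-c}\lambda\Big)\Big]+\lambda r. \tag{1}
$$

Let $\varphi=(\varphi_1,\dots,\varphi_k)$ be bounded measurable functions on $[0,1]$, with span $V$. A *$k$-moment inequality* is a statement

$$
\mathcal D_f(\pi,\pi_{\mathrm p})\le r\quad\Longrightarrow\quad \pi[D]\le F_r\big(\pi_{\mathrm p}[\varphi(D)]\big)
$$

that holds for all priors, posteriors and gaps. We put no restriction on $F_r$. The smallest valid choice is

$$
F_r(z)=\sup\{B(\mu):\mu[\varphi]=z\}, \tag{2}
$$

and its largest excess over the exact bound is

$$
\varepsilon(V)=\sup\{B(\mu)-B(\nu):\ \mu,\nu\text{ are laws on }[0,1]\text{ that agree on }V\}.
$$

Our object of study is the *optimal slack*

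$$
\varepsilon_k=\varepsilon_k(f,r):=\inf_{\dim V\le k}\varepsilon(V).
$$

**Remark 1 (Grids of temperatures).** For KL, it is common to minimise $\lambda\log\pi_{\mathrm p}[e^{D/\lambda}]+\lambda r$ over $k$ fixed temperatures. This loses at least order $k^{-2}$. To see this, let $X$ be Bernoulli with parameter in $(0,e^{-r})$. Its objective $g(\lambda)$ is convex, with a non-degenerate minimum at some $\lambda_0$. The objective for $D=aX$ is $a\,g(\lambda/a)$, and some $a\in[1/2,1]$ puts $a\lambda_0$ at distance at least $\lambda_0/(4k+4)$ from the grid.

## 4 Lower bounds on the slack

In this section $V$ is any space of dimension at most $k$. Constants and $o(1)$ terms may depend on $f$ and $r$, but not on $V$.

### 4.1 Laws with the same moments

As is customary in functional estimation (e.g. Lepski et al., 1999), we construct two laws with matching moments. Call a finitely supported signed measure $\sigma$ *invisible* if it annihilates $V$ and the constants. Any $k+2$ points carry a non-zero invisible measure. If $\sigma$ is invisible, $\bar m:=\sigma_+[1]<1$ and $b\in[0,1]$, the laws

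$$
\mu_\pm=(1-\bar m)\delta_b+\sigma_\pm \tag{3}
$$

agree on $V$. Hence $\varepsilon(V)\ge B(\mu_+)-B(\mu_-)$.

Putting posterior mass $y$ on an atom of prior mass $m$ contributes $mf(y/m)$ to the divergence. We call this its *cost*. For superlinear $f$ and $m>0$, define

$$
\omega(m)=\max\{y\ge0:mf(y/m)\le r\}.
$$

**Lemma 1.** *The function $\omega$ is non-decreasing, $\omega(m)/m$ is non-increasing, $\omega(m)\ge m$ and $\omega(0+)=0$. Moreover:*

1. *A posterior within divergence $r$ gives mass at most $\omega(m)$ to any set of prior mass at most $m$.*
2. *The cost $mf(y/m)$ is at most $ry/\omega(m)$ if $m\le y\le\omega(m)$, and at most $mf(0)$ if $y\le m$.*
3. *If $\rho=mf(y/m)\le r$ and $K\ge1$, then $y\le\omega(Km)(\rho/r+1/K)$.*

*Proof.* Let $x>1$ solve $f(x)=r/m$. Then $\omega(m)=mx=rx/f(x)$, which gives the first sentence. Item 1 follows from Jensen's inequality and $f\ge0$. Item 2 follows from the monotonicity of $f(x)/x$ on $[1,\infty)$ and of $f$ on $[0,1]$.

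For item 3, put $s=\max(\rho/r,1/K)$. The masses $y/s$ and $m/s$ have cost $\rho/s\le r$, so $y/s\le\omega(m/s)\le\omega(Km)$. ∎

### 4.2 The positional degree of freedom

The first obstruction is that a few moments cannot locate the right end of a law.

**Proposition 1.** *For superlinear $f$, there is $c_0>0$ such that, for all $k\ge1$ and all integers $n\ge10k$,*

$$
\varepsilon_k\ge\frac{c_0}{n}\,\omega(n^{-1/2})-\omega\big(e^{-n/(8k)}\big).
$$

*Proof.* Let $t_j=j/n$ for $1\le j\le n$, and let $\tau=e^{-n/(8k)}\le1/2$. Restrict $V$ and the constants to these points, and take an orthonormal basis of their span in $\mathbb R^n$. Let $v_j$ be the vector of values of this basis at $t_j$. It has at most $2k$ coordinates, and $\sum_jv_jv_j^\top=\mathrm{Id}$.

We use the determinant identity behind the elliptical potential lemma (see Abbasi-Yadkori et al., 2011). With $\Sigma_i=\tau^2\mathrm{Id}+\sum_{j<i}v_jv_j^\top$,

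$$
\prod_{i=1}^n\big(1+v_i^\top\Sigma_i^{-1}v_i\big)=\frac{\det\Sigma_{n+1}}{\det\Sigma_1}\le(1+\tau^{-2})^{2k}\le2^n.
$$

The last step holds because $1+e^{x/4}\le2^{x/2}$ for $x\ge10$. Some $i$ therefore satisfies $v_i^\top\Sigma_i^{-1}v_i\le1$. The numbers $a_j=v_j^\top\Sigma_i^{-1}v_i$ then satisfy

$$
v_i=\sum_{j<i}a_jv_j+\tau^2\sum_ja_jv_j,\qquad \sum_{j<i}a_j^2+\tau^2\sum_ja_j^2\le1.
$$

For $\rho\in(0,1)$, it follows that

$$
\sigma=\frac{\rho}{3\sqrt n}\Big(\delta_{t_i}-\sum_{j<i}a_j\delta_{t_j}-\tau^2\sum_ja_j\delta_{t_j}\Big)
$$

is invisible. Its mass $m$ at $t_i$ is at least $\rho/(6\sqrt n)$. By Cauchy–Schwarz, its total variation is at most $\rho$, and $\sigma_-([t_i,1])\le\tau$.

Use (3) with $b=t_i-1/n$. Lemma 1(1) gives $B(\mu_-)\le b+\omega(\tau)$.

Next consider the posterior $(1-y)\delta_b+y\delta_{t_i}$, where $y=\rho\,\omega(m)\le\rho\,\omega(1)$. By Lemma 1(2), its divergence from $\mu_+$ is at most

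$$
\rho r+\rho f(0)+m_0f\Big(\frac{1-y}{m_0}\Big),\qquad m_0:=\mu_+(\{b\})\in[1-\rho,1].
$$

This is at most $r$ for a sufficiently small $\rho$ depending only on $f$ and $r$. Hence $B(\mu_+)\ge b+\rho\,\omega(m)/n$. We conclude with $\omega(m)\ge(\rho/6)\,\omega(n^{-1/2})$. ∎

### 4.3 The temperature degree of freedom

The second obstruction comes from tuning the parameters until a single atom of an invisible measure dominates the others. In this subsection and the next, we set

$$
n=k+2,\qquad t_j=\frac12+\frac j{2n}\quad(1\le j\le n).
$$

We fix a non-zero invisible measure $\sigma=\sum_j\sigma_j\delta_{t_j}$, and only consider indices with $\sigma_j\ne0$.

**Lemma 2.** *Let $g_j$ be differentiable functions on a compact interval $I$, with $g_j'-g_i'\ge(j-i)/(2n)$ whenever $i<j$. For every $x$ outside a set of measure at most $|I|/4$, there is an index $j$ such that*

$$
g_j(x)-g_i(x)\ge\frac{|I|\,|i-j|}{16n^2}\qquad\text{for all }i.
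$$

*Proof.* The sets $\{g_j=\max_ig_i\}$ are intervals, and there are at most $n$ of them. Remove from each the points within $\ell=|I|/(8n)$ of its ends. At a remaining point $x$, one index $j$ is maximal at both $x-\ell$ and $x+\ell$. Integrate the assumption from $x-\ell$ if $i<j$, and from $x+\ell$ if $i>j$. ∎

**Proposition 2.** *For superlinear $f$, there is $c_0\in(0,1)$ such that, for all large $k$,*

$$
\varepsilon_k\ge\frac{c_0}{k^2}\,\omega\big(e^{-k^2\log^5k}\big)-e^{-\log^2k}.
$$

*Proof.* We may assume that $\omega(e^{-k^2\log^5k})\ge e^{-\log^2k}$. Normalise $\sigma$ so that $\max_j|\sigma_j|=1$. For $a\in(0,1]$ and $c\in I=[1/8,1/4]$, put

$$
P_j(a,c)=(t_j-c)\,\omega(a|\sigma_j|),\qquad P(a,c)=\max_jP_j(a,c)\in[\omega(a)/4,\ \omega(a)].
$$

*Step 1: isolating an atom.* Let $K=n^4$, $L=\lceil k^2\log^3k\rceil$ and $\vartheta=1/(128n^2)$. For large $k$, we have $K^{-2L}\ge e^{-k^2\log^5k}$. For every $c$, the non-negative numbers

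$$
\log\frac{P(K^{1-l},c)}{P(K^{-l},c)},\qquad L<l\le2L,
$$

therefore sum to at most $\log(4\omega(1))+\log^2k$. For some $l$, their average over $c\in I$ is $o(\vartheta)$. Set $a=K^{-l}$. By Markov's inequality, $P(Ka,c)\le e^{\vartheta/2}P(a,c)$ on at least half of $I$.

Lemma 2 applies to $g_j(c)=\log P_j(Ka,c)$, because

$$
g_j'-g_i'=\frac{t_j-t_i}{(t_i-c)(t_j-c)}.
$$

We can therefore fix $c$ and $j$ such that, with $P:=P(a,c)$,

$$
P_i(Ka,c)\le e^{-\vartheta/2}P\qquad\text{for all }i\ne j. \tag{4}
$$

In particular $P=P_j(a,c)$. Changing the sign of $\sigma$ if needed, we assume $m:=a\sigma_j>0$.

*Step 2: choosing $b$.* We apply (3) to $a\sigma$, so that $\bar m\le na=o(1)$, with a point $b<1/2$ chosen below. Suppose a posterior puts masses $y_i$ on the points $t_i$, with total $Y$. Its mean is

$$
b+(c-b)Y+\sum_i(t_i-c)y_i, \tag{5}
$$

and its cost at $b$ is $h(Y):=(1-\bar m)f\big((1-Y)/(1-\bar m)\big)$.

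Starting from $\mu_+$, raise the mass of $t_j$ to $y\in[m,\omega(m)]$, taking the extra mass from $b$. By Lemma 1(2), the divergence is at most

$$
ry/\omega(m)+h(y+\bar m-m).
$$

This expression is at most $r$ at $y=m$ and at least $r$ at $y=\omega(m)$. Choose $y_0$ at which it equals $r$, and let $Y_0=y_0+\bar m-m=o(1)$. These choices do not involve $b$.

Let $h'$ be a subgradient of $h$ at $Y_0$, and set $b=c-Ph'/r$. Since $h'=O(1)$ and $P=o(1)$, we have $b\in(0,1/2)$ for large $k$. The concave function

$$
\Psi(Y)=b+(c-b)Y+P\big(1-h(Y)/r\big)
$$

is now maximal at $Y_0$. As $(t_j-c)y_0=P(1-h(Y_0)/r)$, formula (5) gives $B(\mu_+)\ge\Psi(Y_0)$.

*Step 3: comparing with $\mu_-$.* Take any posterior within divergence $r$ of $\mu_-$. It puts no mass on $t_j$, and its costs at the points $t_i$ sum to at most $r-h(Y)$. By Lemma 1(3) and (4),

$$
\sum_i(t_i-c)y_i\le e^{-\vartheta/2}P\big(1-h(Y)/r+n/K\big).
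$$

Moreover $Y\le\omega(\bar m)=o(1)$, so $h(Y)=o(1)$. For large $k$, the mean (5) is thus at most

$$
\Psi(Y)-(1-e^{-\vartheta/2})(1-o(1))P+n^{-3}P\le\Psi(Y_0)-\vartheta P/4.
$$

Hence $\varepsilon(V)\ge\vartheta\,\omega(a)/16$, and $a\ge e^{-k^2\log^5k}$. ∎

### 4.4 Refinement for the KL divergence

For KL, the Gibbs posterior removes the logarithms and shows the dependence on the radius.

**Proposition 3.** *For KL and $0<r\le k^2$, we have $\varepsilon_k\ge2^{-13}\,r\,(k+2)^{-4}$.*

*Proof.* Apply Lemma 2 to $g_j(s)=\log|\sigma_j|+st_j$ on $[32n^2,64n^2]$. For some $s$ and $j$,

$$
\sum_{i\ne j}|\sigma_i|e^{st_i}\le\frac{2}{e^2-1}\,|\sigma_j|e^{st_j}.
$$

After multiplying $\sigma$ by a non-zero constant, we have $\sigma_+[e^{st}]=1$ and $\sigma_-[e^{st}]\le1/2$.

Apply (3) to $a\sigma$, with $a\in[0,1]$ and $b=0$. Put $Z=\mu_+[e^{st}]\in[1,2]$. The posterior $\pi=Z^{-1}e^{st}\mu_+$ has mass $a/Z$ in $[1/2,1]$ and the rest at $0$. Its divergence from $\mu_+$ is $s\pi[t]-\log Z$. This vanishes at $a=0$ and is at least $s/4-\log2\ge r$ at $a=1$.

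Choose $a$ so that the divergence equals $r$. Then $r\le sa/Z$ and $B(\mu_+)\ge(r+\log Z)/s$. On the other hand, $\mu_-[e^{st}]\le Z-a/2$, so the Donsker–Varadhan inequality gives $B(\mu_-)\le(r+\log(Z-a/2))/s$. The difference is at least $a/(2Zs)\ge r/(2s^2)$. ∎

## 5 Upper bounds for regular $f$

### 5.1 Regular generators

Let $\beta>0$ and $\alpha=1/\beta$. We call a superlinear generator *regular of order $\beta$* if the function $G:=\log(f^*+f(0)+e)$ is smooth and satisfies

$$
|G^{(j)}(u)|\le C_j\frac{(1+u_+)^\alpha}{(1+|u|)^j}\quad(j\ge0,\ u\in\mathbb R),\qquad
\liminf_{u\to\infty}u^{1-\alpha}G'(u)>0. \tag{6}
$$

Then $G\ge1$ and $G(u)\asymp(1+u_+)^\alpha$. For large $x$, we have $f^*(u)\le x$ when $u$ is a small multiple of $\log^\beta x$, and $f^*(u)\ge xu$ beyond a large multiple. Since $f(x)=\sup_u\{xu-f^*(u)\}$, it follows that

$$
f(x)\asymp x\log^\beta x\quad(x\to\infty),\qquad \omega(e^{-L})\asymp L^{-\beta}\quad(L\to\infty). \tag{7}
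$$

**Remark 2 (Every order occurs).** Let $z(u)=u(1+u^2)^{(\alpha-1)/2}$. Then $z'>0$ and $|z''|/z'^2$ is bounded. With $A=\max(1,\sup|z''|/z'^2)$, define

$$
f_\beta^*(u)=\frac{e^{Az(u)}-1}{A}.
$$

This function is convex, increasing, bounded below and superlinear, with value $0$ and slope $1$ at the origin. It is therefore the transform of a generator $f_\beta$, and $f_1$ is the KL generator.

Here $G=\ell(Az)$ with $\ell(v)=\log(e+e^v/A)$. We have $0<\ell'(v)\le\min(1,e^v)$ and $\ell'(+\infty)=1$, while the higher derivatives of $\ell$ are $O(e^{-|v|})$. Since $z^{(j)}(u)=O((1+|u|)^{\alpha-j})$ and $z'(u)\sim\alpha u^{\alpha-1}$ at $+\infty$, the chain rule gives (6).

For the rest of this section, we fix a regular $f$ and a number $\kappa\in(0,1/4)$, and put $J=\lceil2/\kappa\rceil$. Constants $C,C_1,C_2,\dots$ depend only on $f$ and $\kappa$. All spaces consist of bounded measurable functions.

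### 5.2 An initial approximation

We first approximate $e^h$ in relative error, for every $h$ whose derivatives are bounded by $M$, using about $\sqrt M$ functions. The approximants are sums of Gaussians, as in Maz'ya and Schmidt (1996). Their weights come from a Legendre transform.

**Lemma 3.** *For $M\ge1$ and $0<\zeta\le1$, there is a space $W$ of functions on $[0,1]$ with*

$$
\dim W\le C\zeta^{-\kappa}\min(M,1/\zeta)^{1/2-\kappa}
$$

*and the following property. If $h\in C^J[0,1]$ and $|h^{(j)}|\le M$ for $1\le j\le J$, then some $w\in W$ satisfies $e^{h-\zeta M}\le w\le e^h$.*

*Proof.* Write $\xi=\zeta M$. It suffices to obtain $|\log w-h|\le C\xi$, since we can then divide $\zeta$ by $2C$ and rescale $w$.

Put $\theta=\max(1,\xi)$ and $n=\sqrt{M/\theta}=\min(M,1/\zeta)^{1/2}\ge1$. We use the variable $x=nt\in[0,n]$ and define

$$
H(x)=h(x/n)/\theta+x^2.
$$

Then $|H'|\le3n$, $1\le H''\le3$, and $|H^{(j)}|\le1$ for $3\le j\le J$.

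For every integer $j$ in the range of $H'$, let $x_j$ solve $H'(x_j)=j$. These points are $1/3$-separated, and every point of $[0,n]$ is within distance $1$ of one of them. The functions

$$
E_j(x)=H(x)-H(x_j)-j(x-x_j)
$$

satisfy $\frac12(x-x_j)^2\le E_j(x)\le\frac32(x-x_j)^2$. Hence $S:=\sum_je^{-\theta E_j}$ lies between $e^{-3\theta/2}$ and $C$.

Each $e^he^{-\theta E_j}$ is a constant multiple of $e^{\theta(jx-x^2)}$, which does not depend on $h$, and $|j|\le3n$. If $\xi\ge1$, we let $W$ be the span of these at most $7n$ functions and take $w=e^hS$.

Suppose now that $\xi<1$, so that $\theta=1$. We have $|E_j'|\le3|x-x_j|$, and the derivatives of $E_j$ of orders $2$ to $J$ are bounded. Thus $S$ and $1/S$ have derivatives bounded by $C$ up to order $J$.

Put $R=\lceil2\sqrt{\log(1/\xi)}\rceil+1$. Let $\mathcal Q$ be the space of $2R$-periodic functions that are polynomials of degree less than $J$ on each cell of the grid $\mathbb Z/\lceil\xi^{-1/J}\rceil$. Then $\dim\mathcal Q\le C\xi^{-\kappa}$. Expand $1/S$ by Taylor's formula on each cell of a period around $x_j$, using $0$ on cells that miss $[0,n]$. This gives $Q_j\in\mathcal Q$ with $|Q_j|\le C$ everywhere and

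$$
|Q_j(x)-1/S(x)|\le C\xi\qquad\text{if }x\in[0,n]\text{ and }|x-x_j|\le R-1.
$$

The function $w=e^h\sum_je^{-E_j}Q_j$ then satisfies

$$
|we^{-h}-1|\le\sum_je^{-E_j}|Q_j-1/S|\le C\xi+Ce^{-(R-1)^2/4}\le C'\xi.
$$

This suffices if $C'\xi\le1/2$. Otherwise $\xi$ is bounded below, and $w=e^hS$ suffices. Both choices lie in the span of the functions $e^{jx-x^2}Q(x)$ with $|j|\le3n$ and $Q\in\mathcal Q$. This span has dimension at most $C\sqrt M\,\xi^{-\kappa}$, as required. ∎

### 5.3 All positions at once

Applying Lemma 3 separately around every position would take too many moments. Instead, we repeat each local function periodically, with geometrically increasing weights. The unwanted copies on the left are small. Those on the right are dominated by $f^*$.

**Lemma 4.** *Let $N\in\{1,2,4,\dots\}$ and $0<\zeta\le1/2$. There is a space $V_{N,\zeta}$ of dimension at most*

$$
C\sum_{d\in\{1,2,4,\dots,N\}}\Big(\frac Nd\Big)^{(1-\alpha)_+}\Big(1+\frac{\log(1/\zeta)}{d^\alpha}\Big)\,\zeta^{-\kappa}\min(d^\alpha,1/\zeta)^{1/2-\kappa} \tag{8}
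$$

*with the following property. Let $c\in[0,1]$ and $s\in[N,2N]$, or $s\in(0,2]$ if $N=1$. Then some $\psi\in V_{N,\zeta}$ satisfies*

$$
e^{(1-\zeta)G(u)}\le\psi(t)\le e^{G(u)}\qquad\text{for all }t\in[0,1],\text{ where }u=s(t-c).
$$

*Proof.* We include the indicator of $\{1\}$ in the space and work on $[0,1)$.

*Step 1: a Whitney partition.* Starting from $[0,1)$, bisect a dyadic interval $I$ whenever $|I|>1/N$ and $\operatorname{dist}(c,I)<|I|$. At most three intervals of each length are bisected, so the final partition has at most six of each length.

Consider a final interval $I=[id/N,(i+1)d/N)$. On it, $|t-c|\le4|I|$, and so $|u|\le8d$. If $d\ge2$, we also have $|u|\ge d$. Put $M_I=d^\alpha$ if $I$ lies to the right of $c$, and $M_I=1$ otherwise. Let $h_I$ be the function $G(u)$ on $I$, reparametrised affinely over $[0,1]$. By (6), for some $C_1\ge1$,

$$
M_I/C_1\le h_I\le C_1M_I,\qquad |h_I^{(j)}|\le C_1M_I\quad(1\le j\le J).
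$$

Let $W_d$ be the sum of the two spaces of Lemma 3 with $M\in\{C_1,C_1d^\alpha\}$ and accuracy $\zeta/(2C_1^2)$. This space does not depend on $c$ or $s$. It contains a function $w_I$ with

$$
e^{(1-\zeta/2)h_I}\le w_I\le e^{h_I}. \tag{9}
$$

*Step 2: periodic copies.* For each $d$, and a constant $C_2\ge8$ chosen below, set

$$
T=C_1d^\alpha+\log(24d/\zeta),\qquad m=\big\lceil C_2(N/d)^{(1-\alpha)_+}\,T/d^\alpha\big\rceil.
$$

Set $w\in W_d$ to zero outside $[0,1)$, and define, for $i\in\mathbb Z$,

$$
\Gamma_iw(t)=\sum_{l\in\mathbb Z}e^{lT}\,w(Nt/d-i-lm).
$$

Since $\Gamma_{i+m}w=e^{-T}\Gamma_iw$, these functions span a space of dimension at most $m\dim W_d$. Let $V_{N,\zeta}$ be the sum of these spaces over $d$. Its dimension is bounded by (8).

*Step 3: controlling the copies.* Let $\tilde\psi$ be the sum of the functions $\Gamma_iw_I$ over the partition. By (9), its terms with $l=0$ add up to a function between $e^{(1-\zeta/2)G(u)}$ and $e^{G(u)}$. At a given $t$, each $I$ contributes at most one other term. This term is non-negative and at most $\frac{\zeta}{24d}e^{(l+1)T}$.

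We claim that $(l+1)T\le G(u)$. This is clear if $l<0$. If $l>0$, then $lm\le N/d$, so in particular $N>1$. Moreover $t-c\ge(lm-4)|I|$, which gives $u\ge lmd/2$. For $C_2$ large enough,

$$
G(u)\ge\frac{(lmd)^\alpha}{C}\ge\frac{lm\,d^\alpha}{C\,(N/d)^{(1-\alpha)_+}}\ge2lT,
$$

and the claim follows.

Since $\sum_I1/d\le12$, the terms with $l\ne0$ add up to at most $\frac\zeta2e^{G(u)}$. As $G\ge1$, the function $\psi=e^{-\zeta/2}\tilde\psi$ satisfies both required inequalities. ∎

### 5.4 All temperatures at once

The error in Lemma 4 can be very large in absolute terms. A small increase of the temperature absorbs it.

**Proposition 4.** *For every sufficiently small $\eta>0$, there is a space $V$ such that*

$$
\varepsilon(V)\le C(r+1/r)\,\eta\qquad\text{for all }r>0,
$$

*and $\dim V\le C\eta^{-1/\gamma(\beta)-2\kappa}$. If $\beta=1$, one can achieve $\dim V\le C\eta^{-1/4}$.*

*Proof.* *Step 1: a change of temperature.* By (6), there are $u_0>0$ and $C_3$ such that

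$$
vG'(v)-1\ge G(u)/C_3\qquad\text{whenever }u\ge u_0\text{ and }u/2\le v\le u.
$$

Fix $\zeta_0\le1/2$ with $e^{C_3\zeta_0}\le2$. For $\zeta\le\zeta_0$ and $a=e^{C_3\zeta}$, we claim that

$$
a\,e^{G(u/a)}\le e^{(1-\zeta)G(u)}+C\zeta\qquad\text{for all }u\in\mathbb R. \tag{10}
$$

If $u\ge u_0$, integration against $\mathrm dv/v$ over $[u/a,u]$ gives $G(u)-G(u/a)-\log a\ge\zeta G(u)$. On $(-\infty,u_0]$, the functions $G(v)$ and $vG'(v)$ are bounded, so both sides of (10) equal $e^{G(u)}+O(\zeta)$. This proves the claim.

*Step 2: the slack.* For $\eta\le\zeta_0$, let $V$ be the sum of the spaces $V_{N,\eta N}$ over the powers of two $N\le\zeta_0/\eta$. Suppose that $\mu$ and $\nu$ agree on $V$.

In the infimum (1) for $\nu$, we may take $c\in[0,1]$, because $f^*$ is convex with slope $1$ at $0$. We may also take $\lambda\le2/r$, because $O_\nu(c,\lambda)\ge\lambda r$ and $B(\nu)\le1$. Finally, $\lambda f^*(x/\lambda)$ is non-increasing in $\lambda$. Raising a smaller $\lambda$ to $\eta/\zeta_0$ therefore costs at most $r\eta/\zeta_0$. It thus suffices to consider $\eta/\zeta_0\le\lambda\le\max(1,2/r)$.

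Put $s=1/\lambda$, let $N$ be the largest power of two not exceeding $\max(1,s)$, and let $\zeta=\eta N$. With $\psi$ from Lemma 4, inequality (10) gives

$$
a\,\mu[e^{G(u/a)}]\le\mu[\psi]+C\zeta=\nu[\psi]+C\zeta\le\nu[e^{G(u)}]+C\zeta.
$$

Since $e^G-f^*$ is a positive constant and $a\ge1$, we obtain $a\,\mu[f^*(u/a)]\le\nu[f^*(u)]+C\zeta$. Therefore

$$
B(\mu)\le O_\mu(c,a\lambda)\le O_\nu(c,\lambda)+C(1+r)\lambda\zeta.
$$

The bound on $\varepsilon(V)$ follows from $\lambda\zeta\le\eta\max(1,2/r)$.

*Step 3: the dimension.* Summing (8) over $N$ gives $O(\log^2(1/\eta))$ terms. Write $N=\eta^{-x}$ and $d=\eta^{-y}$, with $0\le y\le x\le1$. The corresponding term is at most $C\log(1/\eta)\,\eta^{-\kappa-\chi(x,y)}$, where

$$
\chi(x,y)=(1-\alpha)_+(x-y)+\tfrac12\min(\alpha y,\,1-x).
$$

This function is affine on each side of the line $\alpha y=1-x$. Its maximum is therefore attained at $(0,0)$, $(1,0)$, $(1,1)$ or $(\frac1{1+\alpha},\frac1{1+\alpha})$. It equals

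$$
\max\Big(1-\alpha,\ \frac{\alpha}{2+2\alpha}\Big)=\frac1{\gamma(\beta)},
$$

which proves the general bound.

If $\beta=1$, take $\kappa=1/8$. The terms containing $\log(1/\zeta)/d$ add up to $O(\eta^{-1/8}\log^2(1/\eta))$. For a given $N$, the other terms add up to at most

$$
\begin{cases}
C\eta^{-1/8}N^{1/4}&\text{if }N\le\eta^{-1/2},\\
C(\eta N)^{-1/2}\big(1+\log(\eta N^2)\big)&\text{if }N>\eta^{-1/2}.
\end{cases}
$$

Both expressions sum to $O(\eta^{-1/4})$ over powers of two. ∎

## 6 Some optimal rates

### 6.1 Standard and regular $f$-divergences

Table 1 summarises the rates proved in this section.

**Table 1.** Optimal slack at a fixed radius. Here $1/p+1/q=1$.

| Divergence | Growth of $f$ | $\varepsilon_k$ |
|---|---|---|
| Total variation, squared Hellinger, Jensen–Shannon | $x$ | $\asymp k^{-1}$ |
| KL | $x\log x$ | $\asymp k^{-4}$ |
| Regular, $\beta\le\beta_*$ | $x\log^\beta x$ | $k^{-2-2\beta+o(1)}$ |
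| Regular, $\beta\ge\beta_*$ | $x\log^\beta x$ | $k^{-\beta/(\beta-1)+o(1)}$ |
| Power-$p$, $p>1$ | $x^p$ | $k^{-1-1/(2q)+o(1)}$ |
| Pearson $\chi^2$ | $x^2$ | $k^{-5/4+o(1)}$ |

**Theorem 1 (Optimal slack for KL).** *There is an absolute constant $C$ such that, for the KL divergence,*

$$
\frac{r}{Ck^4}\le\varepsilon_k\le\frac{Cr}{k^4}\qquad\text{for all }k\ge1\text{ and }1\le r\le k^2.
$$

*A single choice of $k$ moments has slack at most $C(r+1/r)k^{-4}$ at every radius $r>0$. For each fixed $r>0$, we have $\varepsilon_k\asymp k^{-4}$.*

*Proof.* The lower bounds follow from Proposition 3. For the upper bounds, apply Proposition 4 with $\eta$ a suitable multiple of $k^{-4}$. The finitely many remaining values of $k$ are covered by $\varepsilon(V)\le1$. ∎

**Theorem 2 (Optimal slack for other penalisations).** *Fix $r>0$ and let $k\to\infty$.*

1. *If $f$ is weak, then $\varepsilon_k\asymp1/k$.*
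2. *If $f(x)=x^p-1-p(x-1)$ with $p>1$, then $\varepsilon_k=k^{-1-1/(2q)+o(1)}$.*
3. *If $f$ is regular of order $\beta$, then $\varepsilon_k=k^{-\gamma(\beta)+o(1)}$.*

*Proof.* *Item 1.* The indicators of $k$ equal cells determine the law of the gap rounded to the left end of its cell. Rounding lowers $B$ by at most $1/k$, so $\varepsilon_k\le1/k$.

Conversely, take an invisible measure of total variation $\rho$ on the points $j/(k+2)$, $1\le j\le k+2$. Choose its sign so that its rightmost atom, at $t_0$, is positive. Use (3) with $b=t_0-1/(k+2)$. The law $\mu_-$ lives on $[0,b]$, so $B(\mu_-)\le b$.

Since $f(x)\le f(0)+xf'(\infty)$, the posterior $(1-\rho)\delta_b+\rho\delta_{t_0}$ has divergence from $\mu_+$ at most

$$
\rho f'(\infty)+\rho f(0)+m_0f\big((1-\rho)/m_0\big),\qquad m_0=\mu_+(\{b\})\in[1-\rho,1].
$$

This is at most $r$ for a small constant $\rho$. Hence $\varepsilon_k\ge\rho/(k+2)$.

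*Item 2.* Here $\omega(m)\asymp m^{1/q}$ as $m\to0$. Proposition 1 with $n=\lceil24qk\log k\rceil$ gives a lower bound of order $(k\log k)^{-1-1/(2q)}$.

For the upper bound, minimising (1) over $\lambda$ gives the known formula (Duchi and Namkoong, 2021)

$$
B(\mu)=\inf_c\big\{c+A\,\mu[(t-c)_+^q]^{1/q}\big\},\qquad A=(1+r)^{1/p}.
$$

The objective exceeds $1$ outside $[-1/(A-1),1]$, so we may confine $x=t-c$ to a fixed interval. Multiply $x_+^q$ by a smooth cut-off equal to $1$ on that interval, and extend the result periodically. Its Fourier coefficients are $O(|j|^{-q-1})$.

Keep the frequencies $|j|\le k$, and discard those with $|j|>k^2$ at a uniform cost $O(k^{-2q})$. The remaining coefficients have absolute sum $O(k^{-q})$. Following Maurey's empirical method (Pisier, 1981), replace their contribution by an unbiased average of $k$ independent terms, drawn with probabilities proportional to the absolute coefficients. Each sampled exponential is $O(k^2)$-Lipschitz. Hoeffding's inequality and a union bound on a grid of mesh $k^{-3}$ then show that some draw has uniform error $O(k^{-q-1/2}\sqrt{\log k})$.

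The real part of this approximant uses $O(k)$ frequencies, and its translates lie in the span of the corresponding sines and cosines. These $O(k)$ moments thus determine $\mu[(t-c)_+^q]$ to the same accuracy for every relevant $c$. We conclude with $|x^{1/q}-y^{1/q}|\le|x-y|^{1/q}$.

*Item 3.* The upper bound is Proposition 4, since $\kappa$ is arbitrary. Proposition 2 and (7) give $\varepsilon_k\ge k^{-2-2\beta-o(1)}$.

If $\beta>1$, take any $\gamma'>\beta/(\beta-1)$ and apply Proposition 1 with $n=\lceil k^{\gamma'}\rceil$. By (7), its first term is of order $k^{-\gamma'}\log^{-\beta}k$. Its second term is $O(k^{-\beta(\gamma'-1)})$, which is negligible. Hence $\varepsilon_k\ge k^{-\beta/(\beta-1)-o(1)}$. ∎

**Remark 3.** Item 1 uses the convention $\pi\ll\pi_{\mathrm p}$. Under it, the exact bound for a weak generator depends on the essential supremum of $D$, which moments locate poorly. The formulas of Picard-Weibel and Guedj (2022) for these generators accordingly involve $D_{\max}$, which is not a moment.

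### 6.2 The most tractable penalisation

Propositions 1 and 2 require no regularity, and they pull $\omega$ in opposite directions. This limits every $f$-divergence.

**Theorem 3 (The best exponent over all $f$-divergences).** *For every generator $f$ and every $r>0$,*

$$
\liminf_{k\to\infty}\frac{\log(1/\varepsilon_k(f,r))}{\log k}\le\gamma_*=\frac{5+\sqrt{17}}2.
$$

*For the generator $f_{\beta_*}$ of Remark 2, the ratio converges to $\gamma_*$.*

*Proof.* Theorem 2 covers weak generators and $f_{\beta_*}$. Let $f$ be superlinear. Suppose that, for some $\gamma>\gamma_*$, we have $\varepsilon_k\le k^{-\gamma}$ for all large $k$. Since $\gamma_*=2+2\beta_*$, we can fix $\beta$ with $\beta_*<\beta<(\gamma-2)/2$.

Proposition 2 gives $\omega(e^{-k^2\log^5k})=O(k^{2-\gamma})$. By monotonicity,

$$
\omega(e^{-L})\le L^{-\beta}\qquad\text{for all large }L. \tag{11}
$$

Proposition 1 with $n=k^2$, together with $\omega(m)\ge m$, gives $\omega(e^{-k/8})\ge c_0k^{-3}-k^{-\gamma}$. By monotonicity again,

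$$
\omega(e^{-L})\ge L^{-3}/C\qquad\text{for all large }L. \tag{12}
$$

Now apply Proposition 1 with $n=\lceil k^{\gamma_*}\rceil$. Using (12) for its first term and (11) for its second, we find

$$
\varepsilon_k\ge\frac{k^{-\gamma_*}}{C\log^3k}-Ck^{-\beta(\gamma_*-1)}.
$$

The second term is negligible, because $\beta(\gamma_*-1)>\beta_*(\gamma_*-1)=\gamma_*$. This contradicts $\varepsilon_k\le k^{-\gamma}$. ∎

**Remark 4.** A regular generator has a larger exponent than KL exactly when $1<\beta<4/3$. The exponent measures how cheaply each divergence's own exact bound can be reproduced. It does not rank the exact bounds themselves.

## 7 Application to Learning Theory

Let the gap $D\in[0,1]$ be a jointly measurable function of the predictor and of data drawn from $\mathbb P$. Let $\bar\mu$ be its law under $\mathbb P\otimes\pi_{\mathrm p}$. By Fubini's theorem, $\bar\mu[\varphi]=\pi_{\mathrm p}[\mathbb P[\varphi(D)]]$, so these moments only involve one predictor at a time.

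**Corollary 1 (A PAC-Bayes bound from $k$ moments).** *Let $\varphi$ be the moments of Theorem 1, and define $F$ by (2) for KL. Fix $r\ge1$ and $\delta\in(0,1)$, and put $r'=r+\log(1/\delta)$. With probability at least $1-\delta$, every posterior with $\mathcal D_{\mathrm{KL}}(\pi,\pi_{\mathrm p})\le r$ satisfies*

$$
\pi[D]\le F_{r'}(\bar\mu[\varphi])\le\inf_{\lambda>0}\big\{\lambda\log\bar\mu[e^{t/\lambda}]+\lambda r'\big\}+\frac{2Cr'}{k^4}.
$$

*Proof.* Let $X$ be the supremum of $\pi[D]$ over these posteriors. For each fixed $\lambda$, the Donsker–Varadhan and Markov inequalities show that $X$ is at most the expression in braces with probability at least $1-\delta$. These thresholds are deterministic, so the same holds for their infimum, which is $B_{\mathrm{KL},r'}(\bar\mu)$. The two inequalities now follow from (2) and Theorem 1. ∎

**Remark 5 (Chernoff bounds).** The number $B_{\mathrm{KL},r}(\mu)$ is also the Chernoff threshold, at level $e^{-nr}$, for the mean of $n$ independent draws from $\mu$. Hoeffding's inequality bounds it using one moment, Bennett's using two, and those of Light (2020) using the first $k$ powers. Theorem 1 gives the best worst-case accuracy available from any $k$ moments: it is of order $r/k^4$ for $1\le r\le k^2$.

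## 8 Perspectives

### 8.1 Stable moments

The functions constructed in Section 5 are discontinuous and have a very large range. Our results assume that their averages are known exactly. We make no claim about numerical conditioning or estimation from samples, and a stability constraint may change the exponents.

### 8.2 Unbounded gaps and finer rates

The lower bounds use finitely supported laws, so they hold for any class of gaps containing the $[0,1]$-valued ones. Matching upper bounds under tail assumptions remain to be found. We also leave open the sub-polynomial factors in Theorem 2, and whether an irregular generator can beat $\gamma_*$ along a subsequence of values of $k$.

## 9 Conclusion

We have measured the tractability of a penalisation by the accuracy with which $k$ moments reproduce its optimised Legendre bound. For KL this accuracy is of order $k^{-4}$, well beyond a grid of temperatures. Strengthening the penalisation makes the temperature easier to resolve and the position harder. The two difficulties balance at the growth $x\log^{(1+\sqrt{17})/4}x$, and no $f$-divergence has a better exponent.
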